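\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{inftheorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}

\title{Lottery Tickets via Contracting Odds:\\ Markov's Inequality is Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pensia et al.~\cite{Pensia} proved that one random ReLU network can be pruned to approximate
every norm-bounded network that is half as deep and a logarithmic factor narrower. The hard
part of their proof is imported: it is Lueker's theorem on random \textsc{SubsetSum}. The
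simplest proof of that theorem known to us splits a growth process into two phases, and uses
hitting times, stochastic domination and Hoeffding's inequality. We give a short,
self-contained proof of the pruning theorem that needs none of these. The ratio of the targets
missed by the subset sums to the targets covered by them shrinks, in expectation, by a fixed
factor with every new sample. Markov's inequality does the rest. The argument applies directly
to the products of weights that occur in a ReLU network, and it gives explicit constants.
\end{abstract}

\section{Introduction}

A large neural network can often lose most of its weights and keep its accuracy. Frankle and
Carbin~\cite{FC} found that sparse subnetworks that train well are already present at
initialization, and Ramanujan et al.~\cite{Ramanujan} found subnetworks that are accurate with
no training at all. The claim that a large enough random network always has such subnetworks is
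the \emph{strong lottery ticket hypothesis}.

Malach et al.~\cite{Malach} proved the hypothesis with polynomial over-parameterization. Orseau
et al.~\cite{Orseau} needed only logarithmically many neurons per target weight, under a
hyperbolic initialization. Pensia et al.~\cite{Pensia} needed only logarithmically many per
target neuron, under the uniform initialization. They replace each target weight by a subset
sum of random products, and then cite a theorem of Lueker~\cite{Lueker}: with high probability,
the subset sums of $O(\log(1/\epsilon))$ random numbers come within $\epsilon$ of every point
of an interval. A complete proof must therefore include Lueker's theorem, together with its
extension from uniform samples to products. This raises a question:
\begin{center}
\emph{How much probability is needed to prove that logarithmic over-parameterization suffices?}
\end{center}

To see where the difficulty lies, reveal the samples one at a time, and let $a$ be the fraction
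of the interval that is already approximated. A new sample adds a random translate of the
approximated set. The resulting gain $\Delta$ satisfies
\[
0\le \Delta\le a \qquad\text{and}\qquad \E\Delta\ge \beta a(1-a)
\]
for a constant $\beta>0$. So $a$ tends to grow geometrically at the start, and $1-a$ tends to
decay geometrically at the end, but neither does so throughout. Moreover, a large expectation
does not make $a$ large with high probability.

Both obstacles disappear if we follow the \emph{odds} $\Phi=(1-a)/a$ against a random target
being approximated. One sample lowers $\Phi$ by
\[
\frac1a-\frac1{a+\Delta}=\frac{\Delta}{a(a+\Delta)}\ge\frac{\Delta}{2a^2},
\]
and the mean of the right side is at least $\beta\Phi/2$, whatever the value of $a$. Hence
$\E\Phi$ decays exponentially. Since we want $\Phi$ to be small, a bound on its expectation is
all that we need.

\paragraph{Our Contributions:}
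We turn this calculation into a complete proof of the main theorem of~\cite{Pensia}.
\begin{inftheorem}[informal]
With probability at least $1-\delta$, a random network of depth $2l$ and width
$O(d\log(dl/\min\{\epsilon,\delta\}))$ contains, for every norm-bounded target of depth $l$ and
width $d$, a subnetwork within $\epsilon$ of that target.
\end{inftheorem}
The precise statement is Theorem~\ref{thm:main}. The only probabilistic tools in its proof are
Fubini's theorem, Markov's inequality and the union bound.

The closest earlier work is by da Cunha et al.~\cite{daCunha}. Lueker had applied the
Azuma--Hoeffding inequality to a nonlinear transform of $a$. They instead stop the process when
$a$ passes $1/2$. Before that time, they obtain a constant probability of growth from a reverse
Markov inequality, cut the range of $a$ into geometric scales, dominate the hitting time by a
sum of geometric variables, and apply Hoeffding's inequality. After that time, they analyze
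$1-a$ separately, and finally they combine the two hitting times. This treats uniform samples,
and products call for a further rejection-sampling step. Kumar and Natale~\cite{Kumar} recently
followed the same route for quantized networks. The calculation above replaces all of these
steps.

The other ingredients are inherited. The growing set and the two estimates on $\Delta$ come
from~\cite{Lueker,daCunha}. The reduction from networks to subset sums is that
of~\cite{Pensia}, which builds on~\cite{Malach}; we prove it in a shortened form. The potential
has relatives too. Mosk-Aoyama and Shah~\cite{MS} use the reciprocal of the number of informed
nodes for the first phase of rumor spreading. Chen and Teuscher~\cite{Chen} compare the mean
coverage of a discretized subset-sum process with the logistic differential equation, along
which the odds decay exponentially. That comparison replaces $\E[a(1-a)]$ by the larger
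quantity $\E[a](1-\E[a])$, so it does not by itself bound the random process. What we add is
the contraction of the expected odds of the random process, from the first sample to the last.

\paragraph{Notation}
Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean norm or the induced
operator norm. We write $[n]=\{1,\dots,n\}$, $|B|$ for the Lebesgue measure of $B\subseteq\R$,
$U[a,b]$ for the uniform distribution, and $\odot$ for the entrywise product. The ReLU
$\sigma(x)=\max\{x,0\}$ acts coordinatewise. Logarithms are natural, and an empty sum is $0$.

\section{Preliminaries and Setup}

Fix a depth $l$ and widths $d_0,\dots,d_l$. The class $\mathcal F$ of targets consists of all
networks
\[
f(\bx)=\bW_l\,\sigma(\bW_{l-1}\cdots\sigma(\bW_1\bx)),
\qquad \bW_i\in\R^{d_i\times d_{i-1}},\quad \|\bW_i\|\le1 .
\]
The random network has two matrices for each target layer, namely
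$\bM_{2i-1}\in\R^{m_i\times d_{i-1}}$ and $\bM_{2i}\in\R^{d_i\times m_i}$. All their entries
are independent with distribution $U[-1,1]$. To \emph{prune} it is to choose a
$\{0,1\}$-valued mask $\bS_j$ of the same shape as each $\bM_j$, which produces
\[
\hat g(\bx)=(\bS_{2l}\odot\bM_{2l})\,
\sigma\big((\bS_{2l-1}\odot\bM_{2l-1})\cdots\sigma((\bS_1\odot\bM_1)\bx)\big).
\]

\section{Lottery Tickets via Contracting Odds}

We prove the following explicit form of \cite[Theorem 1]{Pensia}.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and suppose that for each $i\in[l]$,
\[
m_i\ge 400\,d_{i-1}\log(7R_i),
\qquad\text{where}\qquad R_i=\frac{d_{i-1}d_i\,l}{\min\{\epsilon,\delta\}} .
\]
Then, with probability at least $1-\delta$, every $f\in\mathcal F$ admits masks
$\bS_1,\dots,\bS_{2l}$ such that
\[
\sup_{\|\bx\|\le1}\|f(\bx)-\hat g(\bx)\|<\epsilon .
\]
\end{theorem}

As in~\cite{Pensia}, one draw of the weights serves all targets. If $R_i\ge2$, then
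$7R_i\le R_i^4$, so we obtain the width $Cd_{i-1}\log R_i$ stated there, with
$C=1600$.\footnote{We have $R_i\ge 2$ unless $l=d_0=d_1=1$ and $\epsilon,\delta>1/2$. In that
corner a constant inside the logarithm is necessary. Indeed, $\log R_1\to0$ as
$\epsilon,\delta\to1$, while a network with at most one hidden neuron vanishes at $1$ or at
$-1$, and so has error at least $1$ against $f(x)=x$.}
The proof also extends to other distributions and activations, as noted in~\cite{Pensia} for the
original argument. Appendix~\ref{app:remarks} verifies the next two remarks.

\begin{remark}\label{rem:dist}
The weights may be drawn from any mixture $(1-\alpha)Q+\alpha U[-c,c]$, where $Q$ is an
arbitrary distribution, $0<\alpha\le1$ and $c>0$. The constant $400$ is then replaced by one
that depends only on $\alpha$ and $c$.
\end{remark}

\begin{remark}\label{rem:act}
The target may use any $1$-Lipschitz activation $\phi$ with $\phi(0)=0$, provided that the
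even-numbered hidden layers of the random network use $\phi$ as well.
\end{remark}

Subsection~\ref{sec:linear} proves the subset-sum bound, and Subsection~\ref{sec:relu} applies
it to one weight of a ReLU network. Appendix~\ref{app:proof} assembles the weights into layers
and the layers into a network.

\subsection{Single Link: Random Subset Sums}\label{sec:linear}

Without activations, pruning $n$ parallel paths with weights $X_1,\dots,X_n$ leaves a map
$x\mapsto(\sum_{k\in S}X_k)x$. The following version of Lueker's theorem says that these slopes
approximate every small weight $w$.

\begin{lemma}[Random subset sums]\label{lem:sum}
Let $\beta>0$ and $0<\eta\le 2r$. Let $X_1,\dots,X_n$ be independent real random variables with
\begin{equation}\label{eq:density}
\PP(X_k\in B)\ge\beta|B|\qquad\text{for every Borel set }B\subseteq[-2r,2r].
\end{equation}
Then, with probability at least $1-8r^2\eta^{-2}e^{-\beta rn}$,
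\[
\forall w\in[-r,r]\quad\exists S\subseteq[n]:\qquad \Big|w-\sum_{k\in S}X_k\Big|\le\eta .
\]
\end{lemma}

\begin{proof}
Put $I=[-r,r]$, and define
\[
A_0=\Big[-\frac\eta2,\frac\eta2\Big],\qquad
A_k=A_{k-1}\cup\big((A_{k-1}+X_k)\cap I\big),\qquad
\Phi_k=\frac{|I\setminus A_k|}{|A_k|}=\frac{2r}{|A_k|}-1 .
\]
By induction, $A_k\subseteq I$ is a finite union of intervals, and each of its points is within
$\eta/2$ of a subset sum of $X_1,\dots,X_k$.

\medskip\noindent\textbf{Step 1: The odds contract.}
Condition on $X_1,\dots,X_{k-1}$, and write $A=A_{k-1}$, $a=|A|$ and $\Delta=|A_k\setminus A|$.
The new points lie in a translate of $A$, so $\Delta\le a$. Therefore
\[
\Phi_{k-1}-\Phi_k=\frac{2r\Delta}{a(a+\Delta)}\ge\frac{r\Delta}{a^2}.
\]
A point $z\in I\setminus A$ is new exactly when $X_k\in z-A$. This set has measure $a$ and lies
in $[-2r,2r]$. By Fubini's theorem and~\eqref{eq:density},
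\[
\E\Delta=\int_{I\setminus A}\PP(X_k\in z-A)\,dz\ge\beta a\,|I\setminus A|=\beta a^2\Phi_{k-1}.
\]
Together these give $\E[\Phi_k\mid X_1,\dots,X_{k-1}]\le(1-\beta r)\Phi_{k-1}$. Since
$\Phi_0\le 2r/\eta$, it follows that
\[
\E\Phi_n\le\frac{2r}{\eta}\,e^{-\beta rn}.
\]

\noindent\textbf{Step 2: A missed target keeps the odds large.}
Suppose that some $w\in I$ is farther than $\eta$ from every subset sum. Then $A_n$ is disjoint
from $I\cap[w-\eta/2,w+\eta/2]$, which has length at least $\eta/2$. Hence
$\Phi_n\ge\eta/(4r)$. By Markov's inequality, this has probability at most
$8r^2\eta^{-2}e^{-\beta rn}$.
\end{proof}

\subsection{Single Link: Passing Through the ReLU}\label{sec:relu}

Condition~\eqref{eq:density} is only a lower bound, so the atom that a ReLU places at zero does
no harm.

\begin{lemma}[One weight]\label{lem:weight}
Let $0<\eta\le1/2$, and let $u_k,v_k$, $k\in[4n]$, be independent with distribution $U[-1,1]$.
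With probability at least $1-4\eta^{-2}e^{-n/32}$, every $w\in[-1,1]$ admits a set
$S\subseteq[4n]$ such that
\[
\Big|wx-\sum_{k\in S}v_k\sigma(u_kx)\Big|\le4\eta|x|\qquad\text{for all }x\in\R .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Applying Lemma~\ref{lem:sum}.}
For either sign, put $X_k^\pm=v_k\sigma(\pm u_k)$. With probability $1/4$ we have
$\pm u_k\ge1/2$. Given such a $u_k$, the variable $X_k^\pm$ is uniform on an interval that
contains $[-1/2,1/2]$ and has length at most $2$. So~\eqref{eq:density} holds with $r=1/4$ and
$\beta=1/8$. Split $[4n]$ into four groups of size $n$, and apply Lemma~\ref{lem:sum} to each
group and each sign. All eight conclusions hold, except with probability at most
$8\cdot\frac12\eta^{-2}e^{-n/32}$.

\medskip\noindent\textbf{Step 2: Each group supplies a quarter of $w$.}
Within one group, choose sets $S^+$ and $S^-$ with
\[
\Big|\pm\frac w4-\sum_{k\in S^\pm}X_k^\pm\Big|\le\eta .
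\]
Discard the zero terms, so that $u_k>0$ on $S^+$ and $u_k<0$ on $S^-$. Then
$h(x)=\sum_{k\in S^+\cup S^-}v_k\sigma(u_kx)$ satisfies $h(\pm1)=\sum_{k\in S^\pm}X^\pm_k$. As
$h(tx)=th(x)$ for $t\ge0$, we get $|wx/4-h(x)|\le\eta|x|$ for all $x$. Now add the four groups.
\end{proof}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}}
Give each input of a layer its own block of $4n$ hidden neurons. Lemma~\ref{lem:weight} can be
carried out by pruning only outgoing edges, so all outputs can share that block. A union bound
gives relative error $\epsilon/(2l)$ in every layer, and $l$ such errors compound to less than
$\epsilon$. Appendix~\ref{app:proof} contains the details.

\section{Discussion}

Logarithmic over-parameterization follows from two facts about a random translate of a set. It
can at most double the set, and on average it adds an amount at least proportional to the
product of the covered and uncovered measures. Once progress is measured by the odds, these
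facts yield an exponentially small failure probability directly. We have not optimized the
constants. Like the original proof, ours shows that good masks exist, and it does not say how to
find them from training data.

\appendix

\section{Proof of the main theorem}\label{app:proof}

\subsection{From one weight to one layer}

\begin{lemma}[One layer]\label{lem:layer}
Under the hypotheses of Theorem~\ref{thm:main}, fix $i\in[l]$. With probability at least
$1-\delta/l$, every $\bW\in\R^{d_i\times d_{i-1}}$ with $\|\bW\|\le1$ admits masks for which
the map $G(\bx)=(\bS_{2i}\odot\bM_{2i})\,\sigma((\bS_{2i-1}\odot\bM_{2i-1})\bx)$ satisfies
\[
\|\bW\bx-G(\bx)\|\le\frac{\epsilon}{2l}\,\|\bx\|\qquad\text{for all }\bx\in\R^{d_{i-1}}.
\]
\end{lemma}

\begin{proof}
Write $d=d_{i-1}$, $d'=d_i$ and $R=R_i$, and set
\[
n=\lceil96\log(7R)\rceil,\qquad \eta=\frac{\epsilon}{8l\sqrt{dd'}} .
\]

\noindent\textbf{Step 1: The first mask.}
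Since $4nd\le m_i$, there are disjoint blocks $B_1,\dots,B_d\subseteq[m_i]$ of size $4n$. Keep
entry $(k,j)$ of $\bM_{2i-1}$ exactly when $k\in B_j$. The neurons in $B_j$ now see only the
input $x_j$.

\medskip\noindent\textbf{Step 2: The second mask.}
For each output $p\in[d']$ and input $j\in[d]$, apply Lemma~\ref{lem:weight} to
$u_k=(\bM_{2i-1})_{kj}$ and $v_k=(\bM_{2i})_{pk}$, $k\in B_j$. By the union bound, the
probability that any of these applications fails is at most
\[
dd'\cdot4\eta^{-2}e^{-n/32}
\le256\Big(\frac{dd'l}{\epsilon}\Big)^2(7R)^{-3}\le\frac1R\le\frac\delta l .
\]
Suppose that none fails; this event does not depend on $\bW$. Every entry $W_{pj}$ lies in
$[-1,1]$, so Lemma~\ref{lem:weight} provides a set $S_{pj}\subseteq B_j$ for it. Keep entry
$(p,k)$ of $\bM_{2i}$ exactly when $k\in\bigcup_jS_{pj}$. Each of the $d'$ coordinates of
$\bW\bx-G(\bx)$ then has absolute value at most $4\eta\sum_j|x_j|\le4\eta\sqrt d\,\|\bx\|$.
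Hence $\|\bW\bx-G(\bx)\|\le4\eta\sqrt{dd'}\,\|\bx\|=\frac{\epsilon}{2l}\|\bx\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:network}

\begin{proof}
With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:layer} holds for all
$i\in[l]$. Assume that it does. Given $f\in\mathcal F$, let $G_i$ be the map that the lemma
provides for $\bW_i$. For $\|\bx\|\le1$, set $\bx_0=\hat\bx_0=\bx$ and
\[
\bx_i=\sigma(\bW_i\bx_{i-1}),\qquad \hat\bx_i=\sigma(G_i(\hat\bx_{i-1})),
\]
with the outer $\sigma$ omitted when $i=l$. Thus $\bx_l=f(\bx)$ and $\hat\bx_l=\hat g(\bx)$.
Let $t_i=\|\bx_i-\hat\bx_i\|$. We have $\|\bx_i\|\le1$, and so $\|\hat\bx_i\|\le1+t_i$. Because
$\sigma$ is $1$-Lipschitz,
\[
t_i\le\|\bW_i(\bx_{i-1}-\hat\bx_{i-1})\|+\|\bW_i\hat\bx_{i-1}-G_i(\hat\bx_{i-1})\|
\le t_{i-1}+\frac{\epsilon}{2l}(1+t_{i-1}).
\]
That is, $1+t_i\le(1+\frac\epsilon{2l})(1+t_{i-1})$. Since $t_0=0$ and $0<\epsilon<1$,
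\[
\sup_{\|\bx\|\le1}\|f(\bx)-\hat g(\bx)\|
\le\Big(1+\frac\epsilon{2l}\Big)^l-1\le e^{\epsilon/2}-1<\epsilon. \qedhere
\]
\end{proof}

\section{Other distributions and activations}\label{app:remarks}

\paragraph{Proof of Remark~\ref{rem:dist}}
With probability $\alpha^2$, both $u_k$ and $v_k$ come from the component $U[-c,c]$. Rescaling
Step~1 of Lemma~\ref{lem:weight} by $c^2$ then gives~\eqref{eq:density} with $r=c^2/4$ and
$\beta=\alpha^2/(8c^2)$. Use $q=\lceil1/r\rceil$ groups in place of four, each supplying $w/q$.
In Lemma~\ref{lem:layer}, take blocks of size $qn$ and $\eta=\epsilon/(2ql\sqrt{dd'})\le 2r$.
The error bound for a layer is unchanged, and the failure probability is at most
\[
dd'\cdot2q\cdot8r^2\eta^{-2}e^{-\beta rn}\le64q^3r^2R^2e^{-\alpha^2n/32}.
\]
This is at most $1/R$ once $n\ge C'\log(7R)$, where $C'$ depends only on $\alpha$ and $c$. \qed

\paragraph{Proof of Remark~\ref{rem:act}}
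The activations of the target and of the even-numbered layers appear only in
Appendix~\ref{app:network}. There we use only that they are $1$-Lipschitz and do not increase
norms. Both properties hold for $\phi$. \qed

\end{document}
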